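\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title{A converse of the contraction principle for modified Kalman filters, with application to robust filtering}
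\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Kalman filters in which the error covariance $P$ is replaced at each step by $F(P)$, where $F$ is an arbitrary self-mapping of the positive definite matrices. Call a model regular if its process noise covariance and its measurement information matrix are nonsingular. We prove that the covariance iteration has at most one periodic solution on every regular periodic model if and only if $F$ is nonexpansive for an invariant Finsler metric from an explicit class. In that case all solutions converge to a periodic one. No metric can be omitted from the class.

We apply this result to the $\tau$-divergence robust Kalman filters, with the mean square error replaced by $\tr\varphi$ of the error matrix, where $\varphi$ is $C^2$ and concave and $\varphi'>0$. In dimension at least three, for each $\tau\in[0,1]$ and each positive tolerance, the filter converges to a unique regime on all regular periodic models exactly when $\varphi'(v)$ is proportional to $v^{-1-\alpha}$ with $0\le\alpha\le1$. These criteria range from entropy to Fisher information. Their filters also converge, for every tolerance, on every constant reachable and observable model.
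\end{abstract}

\noindent{\bf Key words.} Contraction mapping, invariant Finsler metric, Riccati equation, robust Kalman filter, operator monotone function

\medskip
\noindent{\bf AMS subject classifications.} 93E11, 93B35, 47H09

\section{Introduction}
A common way to protect a Kalman filter against modeling errors is to alter its error covariance before the gain is computed. The matrix $P_k$ is replaced by $V_k=F(P_k)$, and the Riccati iteration becomes
\begin{equation}\label{iter}
P_{k+1}=r_k(F(P_k)),
\end{equation}
where $r_k$ is the Riccati mapping of the nominal model. Fading memory \cite{AM}, trace normalization \cite{GS} and risk sensitive filtering \cite{LZ} all have this form. So do the minimax filter of Levy and Nikoukhah \cite{LN04,LN13} and Zorzi's extension of it to the $\tau$-divergence \cite{Z17a}. There $F(P)$ is the least favorable covariance in a ball whose radius $c$ is called the tolerance. One would like to know which modifications $F$ preserve the convergence of the Kalman filter, whatever the model.

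The main tool for such questions is the contraction principle. Bougerol \cite{B} showed that Riccati mappings contract the Riemann metric. The same is true for Thompson's metric \cite{LW,LL07} and, by a theorem of Lee and Lim \cite{LL08}, for all metrics induced by symmetric gauge functions. Gaubert and Qu \cite{GQ} found that, among the latter, only Thompson's metric works for the generalized Riccati flow of stochastic control. Small perturbations and projections of the Riccati flow are studied by other methods in \cite{BDP}.

Our starting point is Zorzi's paper \cite{Z17b}. Building on \cite{LZ,ZL15}, it uses Thompson's metric to analyze the $\tau$-divergence filters when the tolerance is below a bound that depends on the model; see \cite{ZL18,YZ} for later developments. In \cite{Z17b} the contraction estimate is applied with the matrices $P_k^{-1}-V_k^{-1}$ regarded as given parameters. Here their dependence on $P_k$ is part of the mapping to be contracted, and we do not use the convergence theorems of these papers.

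In all this work contraction is a sufficient condition for convergence. If it fails, the filter may still converge for some other reason. Our main result, Theorem \ref{thm:main}, shows that no other reason is possible when convergence is required on all periodic models, or only on the regular ones, which have nonsingular process noise and measurement information. If (\ref{iter}) never has two periodic solutions on a regular periodic model, then $F$ is nonexpansive for an invariant metric which all regular Riccati mappings contract. Not even continuity of $F$ is assumed. The classical converse of Banach's theorem \cite{Be} builds an abstract metric for one mapping. Here a single metric serves all models, and it is given by a norm on the symmetric matrices. The class of norms that is needed is larger than that of \cite{LL08}, and each of its members is indispensable.

The converse makes it possible to classify robust filters. We keep the $\tau$-divergence ball and measure the error matrix $W$ by $\tr\varphi(W)$, with $\varphi$ of class $C^2$, $\varphi'>0$ and $\varphi''\le0$. For $n\ge3$ states, Theorem \ref{thm:class} shows that, up to scaling and additive constants, the only criteria which give convergence on all regular periodic models are
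\[
\log\det W\qquad\text{and}\qquad-\tr W^{-\alpha},\quad0<\alpha\le1 .
\]
The answer depends neither on $\tau$ nor on $c$, and it excludes the mean square error. The first criterion gives the fading memory filter. The others give filters that appear to be new. By Theorem \ref{thm:conv} they converge on every constant reachable and observable model, with no bound on the tolerance.

Section \ref{sec:metric} introduces the metrics, and Section \ref{sec:converse} proves the converse. Section \ref{sec:robust} classifies the error criteria. Section \ref{sec:ex} gives two examples. Section \ref{sec:rs} treats risk sensitive filters, for which the Riemann metric turns out to be the right one. Section \ref{sec:concl} concludes.

{\em Notation.} $\Qc^n$ is the space of real symmetric $n\times n$ matrices and $\Qc^n_+$ is the cone of positive definite ones. For $X\in\Qc^n$, $\lambda(X)$ is the vector of eigenvalues in nonincreasing order. The spectral norm is $\|\cdot\|$, while $\|\cdot\|_1$ is the trace norm of a matrix or the $\ell^1$ norm of a vector. We write $\Gamma_MX=MXM^T$, and $m\circ X$ is the entrywise product. The canonical basis of $\Rs^n$ is $e_1,\dots,e_n$, and $\one=\sum_ie_i$. Standard facts of matrix analysis are taken from \cite{Bh,HJ}.

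\section{Invariant metrics and contraction mappings}\label{sec:metric}

\begin{definition}
A norm $\nu$ on $\Qc^n$ is {\em admissible} if $\nu(e_1e_1^T)=1$ and
\[
\nu(MXM^T)\le\|M\|^2\,\nu(X)\qquad\text{for all }M\in\Rs^{n\times n},\ X\in\Qc^n .
\]
The associated distance on $\Qc_+^n$ is $d_\nu(P,\tilde P)=\nu(\log(P^{-1/2}\tilde PP^{-1/2}))$.
\end{definition}

The spectral norm gives Thompson's metric $d_T$, and the Frobenius norm gives the Riemann metric. The normalized unitarily invariant norms give the metrics of \cite{LL08}. An admissible norm which is not unitarily invariant for $n\ge2$ is
\begin{equation}\label{nuH}
\nu_H(X)=\max\{\lambda_1(X),0\}+\max\{-\lambda_n(X),0\}.
\end{equation}
We set $\Delta(P,\tilde P)=\lambda(\log(P^{-1/2}\tilde PP^{-1/2}))$. This vector is invariant under congruence, and there is an invertible $L$ with $P=LL^T$ and $\tilde P=L\exp(\diag\Delta(P,\tilde P))L^T$.

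\begin{lemma}\label{lem:metric}
If $\nu$ is admissible, then $\|X\|\le\nu(X)\le\|X\|_1$, and $d_\nu$ is a complete, congruence invariant metric. The geodesic $\gamma(t)=P^{1/2}(P^{-1/2}\tilde PP^{-1/2})^tP^{1/2}$ satisfies $d_\nu(\gamma(s),\gamma(t))=|s-t|\,d_\nu(P,\tilde P)$.
\end{lemma}

\begin{proof}
Taking $M$ orthogonal shows that $\nu(X)=\hat\nu(\lambda(X))$, where $\hat\nu(x)=\nu(\diag x)$ is a permutation invariant norm. Taking $M=e_1u^T$, with $u$ a unit vector, gives the lower bound. The spectral decomposition gives the upper one.

The distance is symmetric because $\Delta(\tilde P,P)$ is a rearrangement of $-\Delta(P,\tilde P)$. Horn's inequalities for the singular values of $(P_1^{-1/2}P_2^{1/2})(P_2^{-1/2}P_3^{1/2})$ say that $\Delta(P_1,P_3)$ is majorized by $\Delta(P_1,P_2)+\Delta(P_2,P_3)$. Since $\hat\nu$ is convex and permutation invariant, the triangle inequality follows. Completeness follows from $d_T\le d_\nu\le nd_T$, and the other claims from simultaneous diagonalization.
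\end{proof}

If $F:\Qc_+^n\to\Qc_+^n$ is differentiable at $P$, its {\em normalized derivative} is the linear mapping
\[
T^F_PX=F(P)^{-1/2}\,\dd F(P)[P^{1/2}XP^{1/2}]\,F(P)^{-1/2}.
\]
It obeys the chain rule, and we drop the superscript when the mapping is called $F$. For $\tilde P=P^{1/2}e^{tX}P^{1/2}$ and $t\downarrow0$ we have
\begin{equation}\label{first}
\Delta(P,\tilde P)=t\lambda(X),\qquad\Delta(F(P),F(\tilde P))=t\lambda(T_PX)+o(t).
\end{equation}

\begin{lemma}\label{lem:der}
Let $F$ be locally Lipschitz and let $\nu$ be admissible. If $F$ is $\Lambda$-Lipschitz for $d_\nu$, then
\begin{equation}\label{derb}
\nu(T_PX)\le\Lambda\,\nu(X)\qquad\text{for all }X\in\Qc^n
\end{equation}
at every point of differentiability. Conversely, if (\ref{derb}) holds for almost every $P$, then $F$ is $\Lambda$-Lipschitz for $d_\nu$. If $F$ is $C^1$, the Lipschitz inequality for a pair of points needs (\ref{derb}) only on the geodesic between them.
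\end{lemma}

\begin{proof}
The first claim follows from (\ref{first}). For the converse fix $P_0$. Congruences in the domain and in the range change $T_P$ only by orthogonal congruences, so we may assume $P_0=F(P_0)=I$. Given $\epsilon>0$, on a small ball about $I$ the derivative $\dd F$ has $\nu$-operator norm at most $\Lambda+\epsilon$ almost everywhere. By mollification, $F$ is $(\Lambda+\epsilon)$-Lipschitz on that ball for the norm $\nu$. Since $d_\nu(I,P)=\nu(P-I)(1+o(1))$,
\[
\limsup_{P\to P_0}\frac{d_\nu(F(P_0),F(P))}{d_\nu(P_0,P)}\le\Lambda .
\]
If $F$ is $C^1$, this already follows from (\ref{derb}) at $P_0$. Hence the continuous function $t\mapsto d_\nu(F(P),F(\gamma(t)))$ has upper Dini derivative at most $\Lambda d_\nu(P,\tilde P)$ on $[0,1]$, which gives the claim.
\end{proof}

A {\em Riccati mapping} is a mapping
\[
r(V)=A(V^{-1}+S)^{-1}A^T+Q,\qquad Q\ge0,\ S\ge0 .
\]
We call it {\em regular} if $Q>0$ and $S>0$. In that case we define
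\[
\xi(r)=\frac{\sqrt{1+\sigma}-1}{\sqrt{1+\sigma}+1}\in[0,1),\qquad\sigma=\|Q^{-1/2}AS^{-1}A^TQ^{-1/2}\| .
\]
This is the contraction coefficient of \cite{LL08}, on which \cite{Z17b} relies. It is valid for all admissible norms.

\begin{lemma}\label{lem:ric}
Let $r$ be a Riccati mapping with values in $\Qc_+^n$. Then $T^r_V=\Gamma_M$ for a matrix $M$ with
\begin{equation}\label{MM}
MM^T\le I-r(V)^{-1/2}Q\,r(V)^{-1/2}.
\end{equation}
Hence $r$ is nonexpansive for every admissible $d_\nu$. If $r$ is regular, it is $\xi(r)$-Lipschitz.
\end{lemma}

\begin{proof}
Let $Z=(V^{-1}+S)^{-1}$. Differentiation gives $M=r(V)^{-1/2}AZV^{-1/2}$, and $ZV^{-1}Z=Z-ZSZ\le Z$ gives (\ref{MM}). In the regular case put $\xi=\xi(r)$ and $\beta=(1-\xi)/2$, so that $\beta^2\sigma=\xi$. From $2\beta Z\le ZSZ+\beta^2S^{-1}$ we get
\[
A(Z-ZSZ)A^T\le\xi AZA^T+\beta^2AS^{-1}A^T\le\xi\,r(V).
\]
Thus $\|M\|^2\le\xi$, and Lemma \ref{lem:der} applies.
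\end{proof}

\section{Converse contraction property of modified Kalman filters}\label{sec:converse}
The nominal model is
\begin{equation}\label{model}
x_{k+1}=A_kx_k+B_kw_k,\qquad y_k=C_kx_k+D_kw_k,
\end{equation}
where $x_k\in\Rs^n$ and $w_k$ is normalized white Gaussian noise. Throughout, $D_kD_k^T>0$ and $B_kD_k^T=0$. The Riccati mapping $r_k$ has data $A_k$, $Q_k=B_kB_k^T$ and $S_k=C_k^T(D_kD_k^T)^{-1}C_k$. Every sequence of Riccati mappings arises from such a model. The model is {\em regular} if every $r_k$ is regular.

Given any mapping $F:\Qc_+^n\to\Qc_+^n$, the modified Kalman filter is
\begin{align*}
V_k&=F(P_k),&G_k&=A_kV_kC_k^T(C_kV_kC_k^T+D_kD_k^T)^{-1},\\
P_{k+1}&=r_k(V_k),&\hat x_{k+1}&=A_k\hat x_k+G_k(y_k-C_k\hat x_k).
\end{align*}
A {\em solution} is a sequence in $\Qc_+^n$ which satisfies (\ref{iter}). Periodic solutions may have any period, including one.

We need three lemmas. Riccati mappings are known to shrink the relative position of two matrices \cite{K,LL08}. The first lemma goes in the opposite direction: every strict entrywise shrinking of $\Delta$ is achieved by some Riccati mapping.

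\begin{lemma}\label{lem:interp}
Let $x=\Delta(P,\tilde P)$ and $y=\Delta(V,\tilde V)$. Suppose that $\tanh(x_i/2)=\mu_i\tanh(y_i/2)$ with $0\le\mu_i<1$ for all $i$. Then there is a regular Riccati mapping with $r(V)=P$, $r(\tilde V)=\tilde P$ and $\xi(r)=\max_i\mu_i$.
\end{lemma}

\begin{proof}
Put $q_i=(1-\mu_i)/(1+\mu_i)\in(0,1]$. Let $r_\mu$ be the Riccati mapping with data $Q_\mu=S_\mu=\diag(q_i)$ and $A_\mu=\diag((1-q_i^2)^{1/2})$. Here $\sqrt{1+\sigma}=\max_iq_i^{-1}$, so $\xi(r_\mu)=\max_i\mu_i$. On diagonal matrices $r_\mu$ acts entrywise by
\[
v\mapsto p=\frac{v+q_i}{1+q_iv},\qquad\text{that is,}\qquad\frac{p-1}{p+1}=\mu_i\,\frac{v-1}{v+1}.
\]
So $r_\mu(I)=I$ and $r_\mu(e^{\diag y})=e^{\diag x}$. Choose $L_1,L_2$ with $V=L_1L_1^T$, $\tilde V=L_1e^{\diag y}L_1^T$, $P=L_2L_2^T$ and $\tilde P=L_2e^{\diag x}L_2^T$. Then
\begin{equation}\label{rconj}
r(Z)=L_2\,r_\mu(L_1^{-1}ZL_1^{-T})\,L_2^T
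\end{equation}
takes the required values. It is the Riccati mapping with $A=L_2A_\mu L_1^{-1}$, $Q=L_2Q_\mu L_2^T$ and $S=L_1^{-T}S_\mu L_1^{-1}$, and it has the same $\sigma$ as $r_\mu$.
\end{proof}

In the rest of this section $\rho\in(0,1]$ is fixed.

\begin{lemma}\label{lem:lip}
Suppose that every constant regular model with $\xi(r)<\rho$ has at most one periodic solution. Then
\[
d_T(F(P),F(\tilde P))\le\rho^{-1}\|\Delta(P,\tilde P)\|_1\qquad\text{for all }P,\tilde P\in\Qc_+^n .
\]
In particular, $F$ is locally Lipschitz.
\end{lemma}

\begin{proof}
First let $\Delta(P,\tilde P)=te_1$ with $t>0$, and put $s=d_T(F(P),F(\tilde P))$. Then $s$ is the first entry of $\Delta(F(P),F(\tilde P))$ or of $\Delta(F(\tilde P),F(P))$. Suppose that $\tanh(t/2)<\rho\tanh(s/2)$. Lemma \ref{lem:interp}, with $\mu_i=0$ for $i\ge2$, gives a regular $r$ with $\xi(r)<\rho$ such that $r\circ F$ either fixes both $P$ and $\tilde P$ or exchanges them. In both cases there are two periodic solutions. Hence $\rho\tanh(s/2)\le\tanh(t/2)$.

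Divide the geodesic from $P$ to $\tilde P$ into $j$ equal pieces and apply this bound to each piece. For large $j$ we get $s\le2j\artanh(\rho^{-1}\tanh(t/(2j)))$, and in the limit $s\le t/\rho$. For a general pair, diagonalize simultaneously and change one diagonal entry at a time.
\end{proof}

The third lemma turns a closed loop of first variations into two exact solutions.

\begin{lemma}\label{lem:loop}
Let $P_k\in\Qc_+^n$, $X_k\in\Qc^n\setminus\{0\}$ and $M_k\in\Rs^{n\times n}$ be $N$-periodic sequences. Suppose that $F$ is differentiable at each $P_k$, and that
\[
X_{k+1}=\Gamma_{M_k}T_{P_k}X_k,\qquad\|M_k\|^2<\rho .
\]
Then some regular $N$-periodic model with all $\xi(r_k)<\rho$ has two distinct $N$-periodic solutions.
\end{lemma}

\begin{proof}
Put $Y_k=T_{P_k}X_k$ and $\tilde P_k=P_k^{1/2}e^{tX_k}P_k^{1/2}$ with $t>0$. Fix $k$ and let
\[
x=\Delta(P_{k+1},\tilde P_{k+1})=t\lambda(X_{k+1}),\qquad y=\Delta(F(P_k),F(\tilde P_k))=t\lambda(Y_k)+o(t).
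\]
Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, extended to singular matrices by continuity, gives $\lambda_i(X_{k+1})=\bar\mu_i\lambda_i(Y_k)$ with $0\le\bar\mu_i\le\|M_k\|^2$.

If $\lambda_i(X_{k+1})=0$, put $\mu_i=0$. Otherwise $\lambda_i(Y_k)\ne0$, and $\mu_i=\tanh(x_i/2)/\tanh(y_i/2)$ tends to $\bar\mu_i\in(0,\rho)$ as $t\downarrow0$. So for small $t$, and for all $k$ in a period, Lemma \ref{lem:interp} gives a regular $r_k$ with $\xi(r_k)<\rho$, $r_k(F(P_k))=P_{k+1}$ and $r_k(F(\tilde P_k))=\tilde P_{k+1}$.
\end{proof}

We can now prove the main result. The norm is constructed as in the theory of the joint spectral radius \cite{RS,BW}. The loop is closed by a matrix of rank one, as in the necessity part of the small gain theorem \cite{ZDG}.

\begin{theorem}\label{thm:main}
Let $F:\Qc_+^n\to\Qc_+^n$ be any mapping and let $0<\rho\le1$. The following are equivalent.
\begin{enumerate}
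\item[(i)] Every regular periodic model with all $\xi(r_k)<\rho$ has at most one periodic solution.
\item[(ii)] For every regular model, any two solutions satisfy
\[
d_T(P_k,\tilde P_k)\le n\,d_T(P_0,\tilde P_0)\prod_{j=0}^{k-1}\frac{\xi(r_j)}{\rho},\qquad k\ge1 .
\]
\item[(iii)] There is an admissible norm $\nu$ such that
\[
d_\nu(F(P),F(\tilde P))\le\rho^{-1}d_\nu(P,\tilde P)\qquad\text{for all }P,\tilde P\in\Qc_+^n .
\]
\end{enumerate}
If they hold, every model in (i) has a periodic solution which attracts all solutions geometrically.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:metric} and \ref{lem:ric}, (iii) implies (ii). It also implies the last claim, by Banach's theorem applied to the composition over one period. Clearly (ii) implies (i).

Assume (i). By Lemma \ref{lem:lip} and Rademacher's theorem, $F$ is differentiable almost everywhere. Let $\Sc$ be the set of all linear mappings of the form
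\[
\Pi=\Gamma_{M_N}(\rho T_{P_N})\,\Gamma_{M_{N-1}}\cdots\Gamma_{M_1}(\rho T_{P_1})\,\Gamma_{M_0},
\]
where $N\ge0$, $\|M_k\|\le1$ and the $P_k$ are points of differentiability. We claim that
\begin{equation}\label{claim}
\|\Pi(uu^T)\|\le1\qquad\text{for all }\Pi\in\Sc\text{ and all unit vectors }u .
\end{equation}
Suppose instead that $\beta=|z^T\Pi(uu^T)z|>1$ for a unit vector $z$. Then $N\ge1$ and $M_0u\ne0$. Put $s=(\rho\beta^{-1/N})^{1/2}$ and
\begin{equation}\label{close}
\hat M_k=sM_k\quad(1\le k<N),\qquad\hat M_N=sM_0uz^TM_N .
\end{equation}
Then $\|\hat M_k\|^2<\rho$. Start from $X_1=M_0uu^TM_0^T$ and let $X_{k+1}=\Gamma_{\hat M_k}T_{P_k}X_k$. We obtain
\[
X_{N+1}=\beta^{-1}\,\big(z^T\Pi(uu^T)z\big)\,X_1=\pm X_1 .
\]
Running through these $N$ steps twice gives a loop of period $2N$ as in Lemma \ref{lem:loop}. This contradicts (i) and proves (\ref{claim}).

By (\ref{claim}) and the spectral decomposition, $\|\Pi X\|\le\|X\|_1$ for all $\Pi\in\Sc$. Since $\Sc$ contains the identity,
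\[
\nu(X)=\sup_{\Pi\in\Sc}\|\Pi X\|
\]
is a norm with $\nu(e_1e_1^T)=1$. The set $\Sc$ is closed under right multiplication by $\Gamma_M$ with $\|M\|\le1$, so $\nu$ is admissible. It is also closed under right multiplication by $\rho T_P$, so $\nu(T_PX)\le\rho^{-1}\nu(X)$ for almost every $P$. Lemma \ref{lem:der} now gives (iii).
\end{proof}

\begin{definition}
The mapping $F$ is {\em safe} if the conditions of Theorem \ref{thm:main} hold with $\rho=1$.
\end{definition}

Thus $F$ is safe exactly when the filter converges to a unique periodic regime on every regular periodic model. The metric given by the theorem then yields convergence for partially observed models as well.

\begin{corollary}\label{cor:partial}
Let $F$ be safe, and consider a model with $Q_k\ge\epsilon I>0$ for all $k$.
\begin{enumerate}
\item[(a)] If one solution is bounded, then the distance $d_T$ between any two solutions tends to zero geometrically.
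\item[(b)] Suppose that the model is constant, $(A,C)$ is observable, and $F(P)\le\kappa P$ for some $\kappa$ and all $P\ge\epsilon I$. Then all solutions converge geometrically to a unique fixed point.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $P_k\le\beta I$ be the bounded solution, let $\tilde P_k$ be any other, and put $\delta_k=d_\nu(P_k,\tilde P_k)$. This sequence is nonincreasing. If $V$ lies on the geodesic from $F(P_k)$ to $F(\tilde P_k)$, then $d_T(P_{k+1},r_k(V))\le\delta_0$, so $r_k(V)\le\beta e^{\delta_0}I$. By (\ref{MM}) and Lemma \ref{lem:der}, $\delta_{k+1}\le(1-\epsilon\beta^{-1}e^{-\delta_0})\delta_k$.

(b) We have $P_{k+1}\le r(\kappa P_k)$ for $k\ge1$. The mapping $P\mapsto r(\kappa P)$ is the Riccati mapping with data $\sqrt\kappa A$, $Q$, $\kappa S$. It preserves order, and its iterates are bounded by observability \cite{AM}. So $P_k$ is bounded. Applying (a) to the solutions $P_k$ and $P_{k+1}$ shows that $P_k$ converges geometrically. The limit is a fixed point, and it is unique by (a).
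\end{proof}

The models built in the proof of Theorem \ref{thm:main} are special; for instance, some $A_k$ is singular. The failure itself is not confined to special models.

\begin{proposition}
Let $F$ be locally Lipschitz and not safe. Then, for some period, the regular models of that period with at least two periodic solutions contain a nonempty open set of data $(A_k,Q_k,S_k)$.
\end{proposition}

\begin{proof}
Claim (\ref{claim}) fails for $\rho=1$, since otherwise the last part of the proof above would show that $F$ is safe. Define $\hat M_k$ by (\ref{close}), but with $\beta^{-1/N}<s^2<1$, and extend $P_k$ and $\hat M_k$ periodically. The product $\Lc$ of the mappings $\Gamma_{\hat M_k}T_{P_k}$ over $2N$ steps has rank one, and its nonzero eigenvalue is $(s^{2N}\beta)^2>1$.

Take a singular value decomposition $\hat M_k=U_2\diag(\sqrt{\mu_i})U_1^T$. Define $r_k$ by (\ref{rconj}) with $L_1=F(P_k)^{1/2}U_1$ and $L_2=P_{k+1}^{1/2}U_2$. The derivative of $r_\mu$ at $I$ is the congruence by $\diag(\sqrt{\mu_i})$. So $r_k$ sends $F(P_k)$ to $P_{k+1}$ with normalized derivative $\Gamma_{\hat M_k}$.

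The composition of $2N$ steps of (\ref{iter}) therefore fixes $P_1$. Since $\det(\mathrm{id}-\Lc)<0$, this fixed point is isolated and has index $-1$. The composition is continuous and takes values in a compact order interval $\{Q\le P\le Q+AS^{-1}A^T\}$, so its total index is $+1$. The total index and the index of a small ball about $P_1$ are unchanged by small perturbations of the data. Hence every nearby model has a fixed point inside the ball and another outside it.
\end{proof}

Finally, no smaller class of metrics can replace the admissible one.

\begin{proposition}\label{prop:needed}
For every admissible norm $\nu$ there is a mapping $F_\nu$ which is nonexpansive for $d_\nu$ and for no other admissible metric.
\end{proposition}

\begin{proof}
Let $Y_1,Y_2,\dots$ be dense in the unit sphere of $\nu$, and put $Z_j=e^{5j}I$. The open unit $d_\nu$-balls about the $Z_j$ are at $d_T$-distance at least $3$ from one another. Put $F_\nu(P)=\exp((1-d_\nu(P,Z_j))Y_j)$ on the $j$-th ball, and $F_\nu(P)=I$ outside the balls. This mapping is nonexpansive for $d_\nu$ by the triangle inequality.

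Suppose that it is also nonexpansive for $d_{\tilde\nu}$. Comparing $Z_j$ with $e^{5j}e^X$, where $\nu(X)=1$, gives $\tilde\nu(Y_j)\le\tilde\nu(X)$. So $\tilde\nu$ is constant on the unit sphere of $\nu$, and $\tilde\nu=\nu$ by the normalization.
\end{proof}

\begin{remark}\label{rem:const}
For $n\ge2$, periodic models cannot be replaced by constant ones in Theorem \ref{thm:main}. Take admissible norms $\nu\ne\tilde\nu$, and build $F_{\tilde\nu}$ with centers $e^{-5j}I$. Let $F$ agree with $F_\nu$ and $F_{\tilde\nu}$ on their respective balls and equal $I$ elsewhere. By the proof above, $F$ is not safe. But for a fixed regular $r$, the range of $r\circ F$ has $d_T$-diameter at most $2$, so it meets at most one ball. On this range $F$ agrees with $F_\nu$ or with $F_{\tilde\nu}$, and all solutions converge to one limit.
\end{remark}

\section{Characterization of the error criteria}\label{sec:robust}
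Fix $\tau\in[0,1]$ and $c>0$. Let $\ell$ be the convex function on $(0,\infty)$ with $\ell(1)=\ell'(1)=0$ and $\ell''(\kappa)=\kappa^{\tau-2}$. Thus $\ell'(\kappa)=(1-\kappa^{\tau-1})/(1-\tau)$ for $\tau<1$, and $\ell'(\kappa)=\log\kappa$ for $\tau=1$. The $\tau$-divergence of \cite{Z17a} between $\tilde f\sim\Nc(\tilde z,\tilde K)$ and $f\sim\Nc(z,K)$ is
\[
\Dc_\tau(\tilde f\|f)=\frac{(\tilde z-z)^TK^{-1}(\tilde z-z)}{1-\tau}+\tr\ell(K^{-1/2}\tilde KK^{-1/2}).
\]
For $\tau=1$ the first term is zero if $\tilde z=z$ and infinite otherwise.

A {\em criterion} is a function $\varphi\in C^2(0,\infty)$ with $\varphi'>0$ and $\varphi''\le0$. Let $f_k$ be the density of $(x_{k+1},y_k)$ obtained from (\ref{model}) when $x_k\sim\Nc(\hat x_k,V_k)$ given the past observations. We consider the one-step game
\begin{equation}\label{game}
\min_g\ \max_{\Dc_\tau(\tilde f\|f_k)\le c}\ \tr\varphi\Big(\Es_{\tilde f}\big[(x_{k+1}-g(y_k))(x_{k+1}-g(y_k))^T\big]\Big).
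\end{equation}
Here $\tilde f$ is Gaussian, and $g$ has finite second moments under all densities in the ball. The choice $\varphi(v)=v$ is the game of \cite{Z17a,Z17b}. Powers of $v$ give the analogues of Kiefer's design criteria \cite{Ki}.

For $p>0$, the function $\kappa\mapsto\ell'(\kappa)/(p\varphi'(\kappa p))$ vanishes at $1$ and has positive derivative on $[1,\infty)$. So the equation
\begin{equation}\label{kkt}
\ell'(\kappa)=\theta p\,\varphi'(\kappa p)
\end{equation}
defines a $C^1$ function $\kappa(p,\theta)$, which increases from $1$ to $\infty$ as $\theta$ runs through an interval $(0,\bar\theta(p))$. If $P\in\Qc_+^n$ has eigenvalues $p_i$, there is therefore a unique $\theta=\theta(P)>0$ with
\begin{equation}\label{budget}
\sum_{i=1}^n\ell(\kappa(p_i,\theta))=c .
\end{equation}
Throughout this section we put
\begin{equation}\label{Fphi}
F(P)=\chi_{\theta(P)}(P),\qquad\chi_\theta(p)=p\,\kappa(p,\theta).
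\end{equation}
The mapping $F$ commutes with orthogonal congruences. It is $C^1$, by the implicit function theorem and because a $C^1$ scalar function induces a $C^1$ function on symmetric matrices \cite[Section V.3]{Bh}. Moreover,
\begin{equation}\label{sandwich}
P<F(P)\le\bar\kappa P,\qquad\text{where }\bar\kappa>1,\ \ell(\bar\kappa)=c .
\end{equation}
The next result adapts the saddle point of \cite{LN04,Z17a} to a general criterion.

\begin{proposition}\label{prop:saddle}
Suppose that $P=r_k(V_k)>0$. Let $g^\circ(y)=A_k\hat x_k+G_k(y-C_k\hat x_k)$ and $e=x_{k+1}-g^\circ(y_k)$. Let $\tilde f^\circ$ be the density under which $y_k$ has its nominal law and $e\sim\Nc(0,F(P))$ is independent of $y_k$. Then $(g^\circ,\tilde f^\circ)$ is a saddle point of (\ref{game}).
\end{proposition}

\begin{proof}
The divergence is invariant under invertible affine maps. Use as coordinates $P^{-1/2}e$ and the normalized innovation, so that $f_k\sim\Nc(0,I)$. By (\ref{budget}), $\Dc_\tau(\tilde f^\circ\|f_k)=c$. Under $\tilde f^\circ$ the estimator $g^\circ$ is the conditional mean. It therefore minimizes the error matrix in the semidefinite order, and hence also the objective.

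Now let $\tilde f\sim\Nc(z,K)$ lie in the ball, and put $W=\Es_{\tilde f}[ee^T]$. Adding $zz^T$ to $K$ raises its eigenvalues by a total of $z^Tz$. Since $\ell'\le1/(1-\tau)$ for $\tau<1$, and $z=0$ for $\tau=1$, we get $\tr\ell(K+zz^T)\le\Dc_\tau(\tilde f\|f_k)$. The leading block of $K+zz^T$ is $P^{-1/2}WP^{-1/2}$. As $\ell$ is convex and nonnegative, the pinching inequality gives
\[
\tr\ell(P^{-1/2}WP^{-1/2})\le\Dc_\tau(\tilde f\|f_k)\le c .
\]
By (\ref{kkt}), the concave function $W\mapsto\theta\tr\varphi(W)-\tr\ell(P^{-1/2}WP^{-1/2})$ has zero gradient at $F(P)$. So $\tr\varphi(W)\le\tr\varphi(F(P))$.
\end{proof}

As in \cite{LN13,Z17a}, the least favorable law is passed on to the next step. The robust filter with criterion $\varphi$ is thus the modified Kalman filter defined by (\ref{Fphi}).

To compute its derivative, put
\[
h(\kappa)=\kappa\ell'(\kappa),\qquad\psi(v)=v\varphi'(v),\qquad a(v)=-\frac{v\psi'(v)}{\psi(v)}\ge-1 .
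\]
The function $h$ is an increasing bijection from $[1,\infty)$ onto $[0,\infty)$, with $h'=1+\tau\ell'$. Let $P=\diag(p_i)$ and $F(P)=\diag(v_i)$, and write
\[
\kappa_i=\frac{v_i}{p_i},\qquad h_i=h(\kappa_i),\qquad a_i=a(v_i),\qquad b_i=\frac{\kappa_ih'(\kappa_i)}{h_i}>1 .
\]
Equations (\ref{kkt}) and (\ref{budget}) read
\begin{equation}\label{kkt2}
h(\kappa_i)=\theta\psi(v_i),\qquad\sum_i\ell(\kappa_i)=c .
\end{equation}
Every vector $v\in(0,\infty)^n$ occurs in this way, because (\ref{kkt2}) determines $\theta$ and the $\kappa_i$ from $v$. We shall use $v$ as the free parameter.

\begin{lemma}\label{lem:T}
At a diagonal $P$,
\begin{equation}\label{T}
T_PX=m\circ X+\eta(X)\diag\Big(\frac1{a_i+b_i}\Big),\qquad\eta(X)=\sum_j\pi_ja_jX_{jj}.
\end{equation}
Here $\pi$ is the probability vector proportional to $(h_j/(a_j+b_j))_j$, and
\[
m_{ij}=\frac{v_i-v_j}{p_i-p_j}\,\frac1{\sqrt{\kappa_i\kappa_j}}\quad\text{if }p_i\ne p_j,\qquad m_{ij}=\frac{b_i}{a_i+b_i}\quad\text{if }p_i=p_j .
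\]
In particular $T_P\diag x=\diag(Jx)$, where $J_{ij}=(b_i\delta_{ij}+\pi_ja_j)/(a_i+b_i)$. The vector $\hb=(h_i)_i$ satisfies $\hb^TJ=\hb^T$.
\end{lemma}

\begin{proof}
For a diagonal perturbation, let $x_i$, $y_i$ and $\eta$ be the first variations of $\log p_i$, $\log v_i$ and $\log\theta$. Differentiating (\ref{kkt2}) gives
\[
b_i(y_i-x_i)=\eta-a_iy_i,\qquad\sum_ih_i(y_i-x_i)=0 .
\]
Hence $y_i=(b_ix_i+\eta)/(a_i+b_i)$, $\eta=\sum_j\pi_ja_jx_j$ and $\hb^TJ=\hb^T$. The function $\theta(P)$ is invariant under congruence by diagonal sign matrices, so off-diagonal perturbations leave it unchanged to first order. For these, (\ref{T}) is the Daleckii--Krein formula for the derivative of $\chi_\theta(P)$.
\end{proof}

If $\psi(v)=v^{-\alpha}$, then $a\equiv\alpha$, and (\ref{T}) becomes
\begin{equation}\label{Tpow}
T_PX=m\circ X+\Big(\sum_j\pi_jX_{jj}\Big)\diag(1-m_{ii}).
\end{equation}

\begin{lemma}\label{lem:om}
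Let $\varphi'(v)=v^{-1-\alpha}$ with $0<\alpha\le1$. Then for every $P\in\Qc_+^n$ we have $T_PI=I$, and $T_PX>0$ whenever $X\ge0$ and $X\ne0$. Consequently $F$ preserves order and is nonexpansive for $d_T$.
\end{lemma}

\begin{proof}
Let $\Mc$ be the class of positive operator monotone functions on $(0,\infty)$. It is a convex cone. It is closed under composition, pointwise geometric means, positive pointwise limits, and the operations which send $\omega(x)$ to $x/\omega(x)$ and to $x\,\omega(1/x)$ \cite[Chapters 7 and 12]{SSV}.

We use the following fact, which goes back to Ando \cite{An} and Uchiyama \cite{U}: {\em if $g$ is an increasing bijection of $(0,\infty)$ whose inverse is in $\Mc$, and $\omega\in\Mc$, then the inverse function of the product $g\omega$ is in $\Mc$.} Here is a short proof. If $g(x)=x$, the functions
\[
q_0=1,\qquad q_{j+1}(u)=\Big(q_j(u)\,\frac{u}{\omega(q_j(u))}\Big)^{1/2}
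\]
lie in $\Mc$. For fixed $u$, this iteration has slope in $[0,1/2]$ in the variable $\log q$, because $\omega(x)$ and $x/\omega(x)$ are nondecreasing. So it converges to the solution of $q\,\omega(q)=u$. In general, $g\omega$ is the composition of $u\mapsto u\,\omega(g^{-1}(u))$ with $g$, and the special case applies.

Equation (\ref{kkt}) now reads $\kappa^\alpha h(\kappa)=\theta p^{-\alpha}$. With $x=\kappa-1$, its left side is
\[
g(x)=x\,(1+x)^\alpha\int_0^1\big(1+\tau\ell'(1+tx)\big)\,\dd t .
\]
The second and third factors are in $\Mc$, since $\ell'$ is operator monotone. Applying the fact twice gives $g^{-1}\in\Mc$. Therefore $z\mapsto1+g^{-1}(\theta z^\alpha)$ is in $\Mc$, and so is $\chi_\theta(p)=p\,(1+g^{-1}(\theta p^{-\alpha}))$.

We may assume that $P$ is diagonal. The matrix $m$ is congruent to the matrix of divided differences of $\chi_\theta$, so $m\ge0$ by Loewner's theorem. Hence $m\circ X\ge0$ for $X\ge0$. Since $\pi_j>0$ and $m_{ii}<1$, the second term of (\ref{Tpow}) is positive definite if also $X\ne0$. The same formula gives $T_PI=I$. It follows that $\|T_PX\|\le\|X\|$, and Lemma \ref{lem:der} gives nonexpansiveness. Order preservation follows by integrating $\dd F$ along line segments.
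\end{proof}

\begin{theorem}\label{thm:class}
Let $n\ge3$, $\tau\in[0,1]$ and $c>0$, and let $\varphi$ be a criterion. The mapping (\ref{Fphi}) is safe if and only if $\varphi'(v)$ is proportional to $v^{-1-\alpha}$ for some $\alpha\in[0,1]$.

For the remaining power criteria, that is, for $-1\le\alpha<0$ and for $\alpha>1$, there is even a constant regular model with two distinct fixed points.
\end{theorem}

\begin{proof}
Multiplying $\varphi$ by a positive constant does not change $F$. If $\alpha=0$, then (\ref{kkt2}) gives $F(P)=\kappa P$ with $n\ell(\kappa)=c$, which is an isometry. If $0<\alpha\le1$, then $F$ is safe by Lemma \ref{lem:om}. We prove necessity in five steps.

{\em Step 1: unless $\psi$ is nonincreasing, some constant regular model has two fixed points.} Choose $v$ with $v_1<v_2$ and $\psi(v_1)<\psi(v_2)$. Then $\kappa_1<\kappa_2$. Also $p_1<p_2$, because the function $v\mapsto v/h^{-1}(\theta\psi(v))$ has logarithmic slope $1+a/b>0$. So
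\[
0<t:=\log(p_2/p_1)<s:=\log(v_2/v_1).
\]
Let $\tilde P$ be $P$ with its first two diagonal entries exchanged. Then $\Delta(P,\tilde P)=t(e_1-e_n)$ and $\Delta(F(P),F(\tilde P))=s(e_1-e_n)$. Lemma \ref{lem:interp} gives a regular $r$ such that $r\circ F$ fixes both $P$ and $\tilde P$. This covers the powers with $-1\le\alpha<0$.

In Steps 2--4 we assume that $F$ is safe, and we show that $a$ is constant. By Step 1, $a\ge0$, and we may suppose that $a(z_0)>0$ for some $z_0$. By Theorem \ref{thm:main} and Lemma \ref{lem:der}, there is an admissible $\nu$ with $\nu(T_PX)\le\nu(X)$ for all $P$ and $X$.

If all $a_i$ are positive, then $J$ has positive entries, and $Ju=u$ for $u=(1/a_i)_i$. By Perron's theorem $J^k\to u\hb^T/(\hb^Tu)$. Therefore
\begin{equation}\label{perron}
|\hb^Tx|\,\hat\nu(u)\le(\hb^Tu)\,\hat\nu(x)\qquad\text{for all }x\in\Rs^n .
\end{equation}

{\em Step 2: $a$ is nondecreasing on $[z_0,\infty)$.} Let $v=(v_1,v_2,\dots,v_2)$ with $v_1<v_2$ and $a_1,a_2>0$. Then $h_1>h_2$. In (\ref{perron}), let $x$ be $u$ with its first two entries exchanged. This gives $(h_1-h_2)(u_1-u_2)\ge0$, that is, $a(v_1)\le a(v_2)$. In particular, on $[z_0,\infty)$ the continuous function $a$ takes no value in $(0,a(z_0))$. So it stays positive there, and it is nondecreasing.

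{\em Step 3: $\nu(I)=1$.} Fix $\epsilon\in(0,1)$. By Step 2, $\psi$ decreases to zero on $[z_0,\infty)$. Define $z_j$ by $\psi(z_j)=\epsilon^j\psi(z_0)$. Then
\[
\log(z_{j+1}/z_j)\le\log(1/\epsilon)/a(z_j).
\]
If $a(z_{j+1})>(1+\epsilon)a(z_j)$ for all $j$, the $z_j$ would have a finite limit at which $\psi$ vanishes, which is impossible. So there is a $j$ with $a(z_{j+1})\le(1+\epsilon)a(z_j)$.

Take $v=(z_j,z_{j+1},\dots,z_{j+1})$. For $i\ge2$ we have $h_i/h_1=\epsilon$ and $(1+\epsilon)^{-1}\le u_i/u_1\le1$. With $x=e_1$, (\ref{perron}) gives $\hat\nu(u/u_1)\le1+(n-1)\epsilon$. Letting $\epsilon\to0$ gives $\nu(I)\le1$, and equality holds by Lemma \ref{lem:metric}.

{\em Step 4: $a$ is constant.} Let $v$ be arbitrary. By Step 3, $\|T_PI\|\le\nu(T_PI)\le1$, so $J\one\le\one$ entrywise. Since $\hb^TJ\one=\hb^T\one$ and all $h_i>0$, we have $J\one=\one$. This says that $a_i=\eta(I)$ for all $i$. So $a(v_1)=a(v_2)$ for all $v_1,v_2$. Hence $\varphi'(v)$ is proportional to $v^{-1-\alpha}$ for some $\alpha\ge0$.

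{\em Step 5: if $\psi(v)=v^{-\alpha}$ with $\alpha>1$, some constant regular model has two fixed points.} Take
\[
v_1=1,\qquad v_2=\epsilon^{-1/\alpha},\qquad v_3=\dots=v_n=\epsilon^{-2}v_2,
\]
and let $\epsilon\to0$. By (\ref{kkt2}), $\kappa_1\to\bar\kappa$ and $\theta\to h(\bar\kappa)$. Since $h(1)=0$ and $h'(1)=1$, the number $\delta=\kappa_2-1$ is of exact order $\epsilon$, and $\kappa_i-1=O(\delta^2)$ for $i\ge3$. Moreover $1/b_i=\kappa_i-1+O((\kappa_i-1)^2)$ for $i\ge2$. Lemma \ref{lem:T} then gives, with errors $O(\delta^2)$,
\[
m_{22}=1-\alpha\delta,\qquad m_{23}=1-\delta/2,\qquad m_{33}=1,\qquad\pi=e_1 .
\]
Put $\beta=(\alpha-1)/8>0$, $z=(e_2+e_3)/\sqrt2$, and
\[
X=(1+\beta\delta)e_1e_1^T+zz^T,\qquad Y=T_PX .
\]
By (\ref{Tpow}) we have $e_1^TYz=0$, $e_1^TYe_1=1+\beta\delta+O(\delta^2)$, and
\[
z^TYz=\frac{m_{22}+2m_{23}+m_{33}}4+(1+O(\delta))\,\frac{2-m_{22}-m_{33}}2=1+2\beta\delta+O(\delta^2).
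\]
For small $\epsilon$, the min-max principle gives
\[
\lambda_1(Y)>1+\beta\delta=\lambda_1(X),\qquad\lambda_2(Y)>1=\lambda_2(X).
\]
The other eigenvalues of $X$ vanish. Hence $X=MYM^T$ for a matrix $M$ of rank two with $\|M\|<1$. Lemma \ref{lem:loop}, with $N=1$ and $\rho=1$, completes the proof.
\end{proof}

For the safe criteria we can dispense with the assumption $Q>0$ of Corollary \ref{cor:partial}. We obtain the conclusion of \cite[Theorem 4.1]{Z17b}, under the same assumptions on the model, for every tolerance.

\begin{theorem}\label{thm:conv}
Let model (\ref{model}) be constant, with $(A,B)$ reachable and $(A,C)$ observable. Let $\varphi'(v)=v^{-1-\alpha}$ with $0\le\alpha\le1$. Then for every $n\ge1$, $\tau\in[0,1]$ and $c>0$, all solutions of (\ref{iter}) converge geometrically to a unique $P\in\Qc_+^n$. The gains converge to a matrix $G$ such that $A-GC$ is stable.
\end{theorem}

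\begin{proof}
Since $[A\ B]$ has full row rank, $r$ maps $\Qc_+^n$ into itself. For each $\kappa>0$, the mapping $P\mapsto r(\kappa P)$ is the Riccati mapping of a reachable and observable model. So its iterates converge geometrically to a unique positive definite fixed point \cite{AM,B}. This proves convergence for $\alpha=0$.

Let $\alpha>0$ and $H=r\circ F$. By Lemmas \ref{lem:ric} and \ref{lem:om}, $H$ is nonexpansive for $d_T$. It also preserves order, and $r(P)\le H(P)\le r(\bar\kappa P)$ by (\ref{sandwich}). The iterates of $H$ starting at the fixed point of $r$ are therefore nondecreasing and bounded. They converge to a fixed point $P>0$.

The normalized derivative of $H$ at $P$ is $\Lc=\Gamma_MT_P$. By (\ref{MM}) and $B\ne0$, the matrix $I-MM^T$ is positive semidefinite and nonzero. Lemma \ref{lem:om} gives $T_P(I-MM^T)\ge\epsilon I$ for some $\epsilon\in(0,1)$. Hence
\[
\Lc^2I=M\,T_P(MM^T)\,M^T\le(1-\epsilon)I .
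\]
As $\Lc^2$ preserves order, $\|\Lc^2X\|\le(1-\epsilon)\|X\|$. So $P$ is locally exponentially stable, and its basin of attraction is open.

The basin is also closed in $\Qc_+^n$. Indeed, by nonexpansiveness the orbit of a point in its closure stays arbitrarily close to an orbit that converges to $P$, so it enters the basin. Since $\Qc_+^n$ is connected, the basin is the whole cone.

Finally, for any $\alpha\in[0,1]$, the limit satisfies $P\ge(A-GC)F(P)(A-GC)^T$. By (\ref{sandwich}), $F(P)>(A-GC)F(P)(A-GC)^T$, and $A-GC$ is stable by Lyapunov's theorem.
\end{proof}

\begin{remark}
By (\ref{kkt2}), the mean square error inflates most, in relative terms, the directions whose variance is already large. The criteria with $\alpha>0$ inflate most the directions in which the filter is confident. The matrix $V_k$ is least favorable for the chosen criterion, so for these filters $\tr V_k$ should not be read as a worst-case mean square error.
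\end{remark}

\section{Examples}\label{sec:ex}
Take $n=2$, $\tau=0$, $c=3/2-\log3$, and
\[
A=\sqrt{5/8}\;U,\qquad B=[\,I\ \ 0\,],\qquad C=I,\qquad D=[\,0\ \ \sqrt{24}\,I\,],
\]
where $U$ is a rotation. For the mean square error, $F(P)=(P^{-1}-\theta I)^{-1}$. At $P=\diag(6,4)$, equation (\ref{budget}) gives $\theta=1/12$ and $F(P)=\diag(12,6)$. Then $r(F(P))=U\diag(6,4)U^T$, so
\[
P_k=U^k\diag(6,4)\,U^{-k}
\]
is a solution. If the angle of $U$ is an irrational multiple of $\pi$, this solution neither converges nor repeats.

Now keep the ball and take $\varphi(v)=-1/v$, so that the adversary minimizes the Fisher information $\tr V^{-1}$ of the Gaussian error. Equation (\ref{kkt}) has the explicit solution
\[
F(P)=\tfrac12P+\big(\tfrac14P^2+\theta P\big)^{1/2}.
\]
As before, $\theta$ is found from one monotone scalar equation. By Theorem \ref{thm:conv}, all solutions converge, for every $U$. The limit is $pI$, where $2\ell(\kappa)=c$ and $(p-1)(24+\kappa p)=15\kappa p$. This gives $\kappa\approx1.77$ and $p\approx5.1$.

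Our second example shows that metrics outside the class of \cite{LL08} are needed for a familiar algorithm. For the trace normalization $F(P)=P/\tr P$ we have
\[
T_PX=X-\frac{\tr(PX)}{\tr P}\,I .
\]
The subtracted scalar lies between $\lambda_n(X)$ and $\lambda_1(X)$. With the norm (\ref{nuH}),
\[
\nu_H(T_PX)=\lambda_1(X)-\lambda_n(X)\le\nu_H(X).
\]
So $F$ is safe. By Corollary \ref{cor:partial}, the filter converges on every constant observable model with $Q>0$.

For $n\ge3$ no unitarily invariant norm $\nu$ makes this $F$ nonexpansive. Take $X=I-2e_1e_1^T$ and let $P\to e_1e_1^T$. Then $T_PX\to2(I-e_1e_1^T)$. Since $\sum_i(I-e_ie_i^T)=(n-1)I$,
\[
\nu(X)=\nu(I)\le\frac n{n-1}\,\nu(I-e_1e_1^T)<2\,\nu(I-e_1e_1^T).
\]

\section{Convergence analysis of risk sensitive filters}\label{sec:rs}
In a risk sensitive filter the constraint in (\ref{game}) is replaced by the penalty $-\theta^{-1}\Dc_\tau(\tilde f\|f_k)$, with $\theta>0$ fixed. The proof of Proposition \ref{prop:saddle} then gives $V=\chi_\theta(P)$, wherever this matrix is defined. So $F$ is a scalar function applied to $P$. For mappings of this kind constant models suffice, in contrast with Remark \ref{rem:const}, and a single metric decides the question.

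\begin{theorem}\label{thm:spectral}
Let $n\ge1$, let $\chi:(0,\infty)\to(0,\infty)$ be any function, and put $F(P)=\chi(P)$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every constant regular model, all solutions converge to the same limit.
\item[(b)] $|\log\chi(p)-\log\chi(\tilde p)|\le|\log p-\log\tilde p|$ for all $p,\tilde p>0$.
\item[(c)] $F$ is nonexpansive for the Riemann metric.
\item[(d)] $F$ is safe.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, (c) implies (d). By Lemma \ref{lem:ric} and Banach's theorem, (d) implies (a). If (a) holds, Lemma \ref{lem:lip} applied to $\diag(p,1,\dots,1)$ and $\diag(\tilde p,1,\dots,1)$ gives (b).

Assume (b), so that $g(s)=\log\chi(e^s)$ is $1$-Lipschitz. Then $F$ is locally Lipschitz, because a Lipschitz scalar function is Lipschitz on symmetric matrices in the Frobenius norm. For almost every $P$, the eigenvalues $e^{s_i}$ are distinct and $g$ is differentiable at each $s_i$. In an eigenbasis of such a $P$ we have $T_PX=m\circ X$, with
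\[
m_{ii}=g'(s_i),\qquad m_{ij}=\frac{\sinh((g(s_i)-g(s_j))/2)}{\sinh((s_i-s_j)/2)}\quad(i\ne j).
\]
All these entries lie in $[-1,1]$. So $T_P$ does not increase the Frobenius norm, and Lemma \ref{lem:der} gives (c).
\end{proof}

Thompson's metric cannot replace the Riemann metric in (c). The eigenvalue floor $\chi(p)=\max\{p,1\}$ satisfies (b). At $P=\diag(2,p)$ with $p\uparrow1$, the image under $T_P$ of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ tends to $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$. The spectral norm grows from $\sqrt2$ to $(1+\sqrt5)/2$.

\begin{corollary}
Let $\tau\in[0,1]$ and $\theta>0$, and let $\varphi$ be a criterion. The mapping $P\mapsto\chi_\theta(P)$ is defined on all of $\Qc_+^n$ and safe if and only if $v\varphi'(v)$ is nonincreasing.
\end{corollary}

\begin{proof}
The function $\chi_\theta$ is the inverse of $v\mapsto v/h^{-1}(\theta\psi(v))$, $v>0$, whose logarithmic slope is $1+a/b>0$. If $a\ge0$ everywhere, this slope is at least one. Then $\chi_\theta$ is defined on $(0,\infty)$ and satisfies (b). If $a<0$ somewhere, then $\chi_\theta$ has logarithmic slope larger than one at the corresponding point, and (b) fails.
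\end{proof}

In particular, consider the filter $V=Pe^{\theta P}$ of \cite[Section 6]{Z17b}, which corresponds to $\tau=1$ and the mean square error. It is always well defined, but for every $\theta>0$ it violates (a). No positive bound on $\theta$ can therefore guarantee its convergence independently of the model.

\section{Conclusions}\label{sec:concl}
A covariance modification preserves the convergence of the Kalman filter on all regular periodic models exactly when it is nonexpansive for an admissible metric. The right metric depends on the filter. It is Thompson's for the safe divergence-constrained filters, Riemann's for scalar functions of the covariance, and neither of them for trace normalization. For the $\tau$-divergence ball and $n\ge3$, the converse singles out, among smooth concave trace criteria, the powers between entropy and Fisher information. Their filters converge for every tolerance on all constant reachable and observable models. We have not determined which criteria other than powers give convergence on all constant models.

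\end{document}
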